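# One Power Step Suffices: Gap-Free Stochastic Convergence of Dion, Orth-Dion and PowerSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Dion, Orth-Dion and PowerSGD save communication by applying one warm-started power step per iteration to an error-feedback buffer. Existing guarantees either assume that this step captures the right subspace or change the algorithm. We prove that the unmodified methods converge on smooth nonconvex problems, at every rank, with no assumption on the spectrum of the gradient. We require bounded stochastic gradients whose noise variance is bounded below along matrices of rank at most two. Without such a condition the methods can stall, but the size of the lower bound does not enter our leading terms.

For matrices with smaller dimension $d$ and for large $T$, rank-$r$ Dion and Orth-Dion drive the full nuclear norm of the gradient to $O\big(\frac dr(rL\Delta\sigma^2\log(ed)/T)^{1/4}\big)$. At any fixed rank fraction, this is the rate of exact Muon up to a factor $\log^{1/4}(ed)$. The $\sqrt r$ penalty attributed to column normalization vanishes in this regime. PowerSGD attains the leading term of uncompressed SGD even at rank one. Finally, Dion's mean update is a spectrally clipped gradient, which in general differs from the rank-$r$ polar factor.

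## 1 Introduction

Muon (Jordan et al., 2024) updates a weight matrix along the polar factor of its momentum, which is expensive to form across devices. Dion (Ahn et al., 2025) exchanges two thin factors instead. Following PowerSGD (Vogels et al., 2019), it computes them by a single power step started from the previous factors, and keeps the uncaptured part in a buffer. Orth-Dion (Nakamori et al., 2026) replaces Dion's final column normalization by a QR factorization.

These methods are hard to analyze because the power iteration runs on a matrix that its own output keeps changing. Nakamori et al. assume exact gradients, a spectral gap at index $r$, a tail $\sigma_{r+1}(\nabla f)$ of the order of the step size, and a contraction condition along the trajectory. They leave the stochastic case open. Xie et al. (2025) show that PowerSGD can fail, and restore convergence by periodically resetting its subspace. To our knowledge, none of the three original algorithms has a stochastic guarantee that does not assume the quality of the power step.

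We prove such guarantees using three ideas. First, a singular direction that the power step has missed is an unstable mode, and fresh gradient noise excites it. Second, an exact energy identity limits how often the tracked subspace can move. Together these replace the spectral gap. Third, the orthonormalized update is approximately the increment that error feedback produces in a matrix logarithm of the buffer. This turns Dion into preconditioned gradient descent, with progress controlled by all singular values of the gradient.

**Contributions.** We (i) prove that the buffer stays bounded and that one power step tracks its top singular values without a gap (Theorems 5.1 and 5.2); (ii) prove a Muon-type stochastic rate for Dion and Orth-Dion, with the same leading term for both (Theorem 5.3); (iii) prove rank-independent leading terms for PowerSGD (Theorem 6.1); and (iv) identify Dion's mean update (Theorem 6.2).

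## 2 Background: Warm-Started Low-Rank Updates

**Notation.** We minimize $f:\mathbb R^{m\times n}\to\mathbb R$. Let $d=\min\{m,n\}$ and $1\le r\le d$. The operator norm is $\|\cdot\|$, the sum of the top $k$ singular values is $\|\cdot\|_{\mathrm{KF},k}$, and $\|\cdot\|_*=\|\cdot\|_{\mathrm{KF},d}$.

At step $t$ we receive a stochastic gradient $g_t$ at $X_t$. Put $G_t=\nabla f(X_t)$ and $\xi_t=g_t-G_t$, and let $\mathbb E_t$ condition on $g_1,\dots,g_t$. For a horizon $T\ge2$, a bar denotes the average $\overline{Z_t}=\frac1T\sum_{t=1}^T\mathbb EZ_t$.

**The algorithms.** Start from $M_0=C_0=0$ and any $V_0\in\mathbb R^{n\times r}$ with linearly independent unit columns. Fix $\beta\in(0,1]$ and $\eta>0$.

> **Algorithm 1** (step $t\ge1$)
> 1. $M_t\leftarrow M_{t-1}+\beta(g_t-C_{t-1})$
> 2. $U_t\leftarrow\operatorname{orth}(M_tV_{t-1})$
> 3. $W_t\leftarrow M_t^\top U_t$, $\;C_t\leftarrow U_tW_t^\top$, $\;R_t\leftarrow M_t-C_t$
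> 4. $V_t\leftarrow\operatorname{ColNorm}(W_t)$ (**Dion**) or $V_t\leftarrow\operatorname{orth}(W_t)$ (**Orth-Dion**)
> 5. $D_t\leftarrow U_tV_t^\top$, $\;X_{t+1}\leftarrow X_t-\eta D_t$
>
> **PowerSGD** takes $\beta=1$ and $X_{t+1}\leftarrow X_t-\eta C_t$.

This is the update of Ahn et al. (2025), with their buffer multiplied by $\beta$. The momentum parameter is $1-\beta$. The "stripped" recursion in the main theorem of Nakamori et al. is the case $\beta=1$. The products in lines 2 and 3 are linear in the buffer, so workers can keep local buffers and exchange $O((m+n)r)$ numbers per step. In that case $g_t$ is their average gradient.

ColNorm scales each column to unit length. The map orth returns the orthonormal factor of a QR factorization with nonnegative diagonal, with any fixed measurable choice when this is not unique. If $W_t$ is rank deficient, Dion's next step is not uniquely defined, and we use orth in line 4. This almost surely never happens when the noise has a conditional density. In all cases $\|D_t\|_F=\sqrt r$ and $\nu_t:=\|D_t\|\in[1,\sqrt r]$.

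**Assumptions.**

- **(A)** *Spectral smoothness:* $\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|$, and $f(X_1)-\inf f\le\Delta$.
- **(B)** *Stochastic gradients:* $\mathbb E_{t-1}\xi_t=0$, $\mathbb E_{t-1}\|\xi_t\|_F^2\le\sigma^2$, and $\|g_t\|_F\le B$.
- **(C)** *Nondegenerate noise:* for some $\rho>0$, $\mathbb E_{t-1}\langle H,\xi_t\rangle^2\ge\rho^2\|H\|_F^2$ for every $H$ of rank at most two.

We may take $\rho\le\sigma\le B$, and we write $\kappa=B/\rho$. The letter $c$ denotes universal constants. The notation $\tilde O$ hides factors polynomial in $\log T$ and in the problem parameters and their reciprocals. "For large $T$" means for all $T$ above a polynomial in those parameters and reciprocals.

**The role of (C).** Any oracle satisfying (B) also satisfies (C) after independent signs $\pm\rho$ are added to its entries. This adds only $mn\rho^2$ to the variance.

The condition cannot simply be dropped, as this variant of the example of Xie et al. (2025) shows. Take $m=n=2$, $r=1$, $f(X)=\sin X_{22}$ and $X_1=0$. Let $g_t=\operatorname{diag}(\zeta_t,(1+s_t)\cos (X_t)_{22})$, with $\zeta_t$ uniform on $[-1,1]$ and $s_t$ a fair sign, all independent. If $s_1=-1$ and the first coordinate of $V_0$ is nonzero, then almost surely $U_t,V_t\in\{\pm(1,0)^\top\}$ forever. The gradient norm then stays at $1$.

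## 3 Approximate Singular Vectors Without a Gap

For $0\le k\le r$, let $\Pi_t^k$ and $P_t^k$ be the orthogonal projectors onto the first $k$ columns of $U_t$ and $V_t$. Put $C_t^k=\Pi_t^kM_t$ and $R_t^k=M_t-C_t^k$, with $C_0^k=0$. We omit the superscript when $k=r$. Since QR respects the order of columns, lines 2–4 give
$$C_t^kP_t^k=C_t^k,\qquad R_{t+1}^kP_t^k=0.\tag{1}$$
We measure the motion of the algorithm by
$$e_t=\|M_t-M_{t-1}\|_F+\max_k\|C_t^k-C_{t-1}^k\|_F,\qquad \tilde e_t=e_t+e_{t+1}.$$

**Lemma 3.1 (Energy identity).** *For all $t\ge0$ and all $k$,*
$$\|C_{t+1}^k-C_t^k\|_F^2=\|C_{t+1}^k\|_F^2-\|C_t^k\|_F^2-2\langle C_t^k,M_{t+1}-M_t\rangle .$$

**Lemma 3.2 (Approximate singular triples).** *Let $u_k,v_k$ be the columns of $U_t,V_t$, and let $s_k=u_k^\top M_tv_k\ge0$. For either normalization,*
$$\|M_tv_k-s_ku_k\|\le\tilde e_t,\qquad\|M_t^\top u_k-s_kv_k\|\le\tilde e_t .$$
*Moreover, $\nu_t^2\le1+r\,\mathbf 1\{\sigma_d(M_t)\le a\}+2r\tilde e_t/a$ for every $a>0$.*

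**Consequence.** Lemma 3.1 telescopes. When the buffer is bounded and moves slowly, $e_t$ is therefore small on average, and both normalizations return approximate singular vectors. Proofs are in Appendix A.

## 4 Error Feedback as Preconditioning

For a scalar buffer, the decay $x\mapsto(1-\beta)x$ lowers $\operatorname{sign}(x)\log|x|$ by about $\beta\operatorname{sign}(x)$. The normalized update is thus an increment of a logarithm. We use a regularized matrix version of this fact.

Fix $\mu>0$. Let $\Phi(N)$ be obtained from $N$ by applying $x\mapsto\operatorname{arcsinh}(x/\mu)$ to its singular values. Let $J_N$ be the derivative of $\Phi$ at $N$, and put $\|H\|_N^2=\langle H,J_NH\rangle$.

**Lemma 4.1 (Local norm).** *The map $J_N$ is self-adjoint and positive definite. For all $H$, $N$, $k\le d$ and $t\ge1$:*

- *(a)* $\|H\|_N^2\le\|H\|_F^2/\mu$;
- *(b)* $\|H\|_{\mathrm{KF},k}^2\le\|H\|_N^2\,(2\|N\|_{\mathrm{KF},k}+k\mu)$;
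- *(c)* $|\langle H,D_t-J_NC_t\rangle|\le\mu^{-1/2}\|H\|_N\big(3\nu_t\|N-M_t\|_F+\sqrt r\mu+6r\tilde e_t\big)$.

To separate the noise, let $\Xi_0=0$, $\Xi_t=(1-\beta)\Xi_{t-1}+\beta\xi_t$ and $N_t=M_t-\Xi_t$. Put
$$N_t^\theta=(1-\theta)N_t+\theta N_{t+1},\qquad Q_t=\int_0^1\|G_{t+1}\|_{N_t^\theta}^2\,d\theta .$$

**Proposition 4.2 (One-step descent).** *Under (A) and (B), Dion and Orth-Dion satisfy*
$$f(X_{t+1})\le f(X_t)-\frac\eta2Q_t+\frac\eta\beta\langle G_{t+1},\Phi(N_{t+1})-\Phi(N_t)\rangle+\frac{\eta\,\mathcal E_t^2}{2\mu}+\frac{L\eta^2r}2,$$
*where $\mathcal E_t=4\nu_t\|\Xi_t\|_F+\sqrt r\mu+6r\tilde e_t+3\sqrt r\beta(B+\|M_t\|_F)$.*

The term involving $\Phi$ telescopes up to the change in the gradient. The residual $R_t$ may be as large as the gradient, so no assumption on the spectral tail is needed. Proofs are in Appendix B.

## 5 Convergence Theory

### 5.1 The Buffer Stays Bounded

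**Theorem 5.1.** *Assume (B) and (C). For every $\beta\in(0,1]$ and every rule that chooses $X_t$ from the past, with probability at least $1-T^{-4}$,*
$$\max_{t\le2T}\|M_t\|_F\le\Lambda:=c\,dB\kappa^4\log^4T .$$

### 5.2 Gap-Free Tracking

The next theorem says that if the residual has a singular value noticeably above a captured one, then the algorithm must soon move. By Lemma 3.1, this cannot happen often.

**Theorem 5.2.** *Assume (A)–(C) and run Dion or Orth-Dion. Let $0<\gamma\le\frac12$ and $h=\lceil\gamma^{-1}\log(16\kappa T)\rceil$, and suppose $L\eta\sqrt r\le\rho/(16h^3)$. Put*
$$b_t=\|R_t\|\,\mathbf 1\{\sigma_r(C_t)\le(1-\gamma)\|R_t\|\}.$$
*Then for $1\le t\le T$,*
$$\min\{b_t,B\}\le c\,\kappa^3h^8\,\mathbb E_t[e_{t+1}+\dots+e_{t+h}].$$

Here $\gamma$ is a freely chosen accuracy, unrelated to any gap in the spectrum.

### 5.3 Main Theorem

**Theorem 5.3 (Convergence of Dion and Orth-Dion).** *Assume (A)–(C), and set*
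$$\epsilon=\Big(\frac{rL\Delta\sigma^2\log(ed)}T\Big)^{1/4},\qquad\beta=\frac{\epsilon^2}{r\sigma^2},\qquad\eta=\frac\Delta{\epsilon T}.$$
*For large $T$, both algorithms satisfy*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_{\mathrm{KF},k}\le c\,\frac{\sqrt{kd}}r\,\epsilon\qquad\text{for all }r\le k\le d,$$
*and $\overline{\nu_t^2}\le1+\tilde O(T^{-1/16})$. The constant $c$ is universal, so $B$ and $\rho$ affect only the threshold on $T$.*

The standard bound for Muon with exact polar factors and full communication is $c(dL\Delta\sigma^2/T)^{1/4}$ in the nuclear norm. The case $k=d$ exceeds it by a factor of order $(d/r)^{3/4}\log^{1/4}(ed)$. The three theorems are proved in Appendices C–E.

## 6 Error Feedback in the Regimes $\beta=1$ and $\beta\to0$

**Full feedback.** At $\beta=1$, boundedness of the buffer is enough to remove the rank from the leading term.

**Theorem 6.1 (PowerSGD).** *Assume (A)–(C), and let $\beta=1$ and $r\ge1$.*

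*(a) If $\nabla f$ is $L_F$-Lipschitz in the Frobenius norm, PowerSGD with $\eta=\sqrt{2\Delta/(L_F\sigma^2T)}$ satisfies*
$$\overline{\|G_t\|_F^2}\le\sigma\sqrt{2L_F\Delta/T}+\tilde O(T^{-3/4}).$$

*(b) Pass $C_t$ to Muon: $Z_0=0$, $Z_t=(1-\alpha)Z_{t-1}+\alpha C_t$ and $X_{t+1}=X_t-\eta\operatorname{polar}(Z_t)$. Set $\epsilon_0=(dL\Delta\sigma^2/T)^{1/4}$, $\alpha=\epsilon_0^2/(d\sigma^2)$ and $\eta=\Delta/(\epsilon_0T)$. Then for large $T$,*
$$\overline{\|G_t\|_*}\le5\epsilon_0+\tilde O(T^{-1/2}).$$

**Slow feedback.** To see which direction Dion follows, we hold the mean gradient fixed.

**Theorem 6.2 (Mean update).** *Let $m\le n$ and $f(X)=\langle G,X\rangle$, where $G$ has rank $m$ and singular value decomposition $\sum_i\sigma_ia_iz_i^\top$. Let $\tau>0$ solve $\sum_i\min\{1,\sigma_i/\tau\}=r$. Under (B) and (C), with $\beta=T^{-1/2}$, both Dion and Orth-Dion satisfy*
$$\frac1T\sum_{t=1}^TD_t\;\longrightarrow\;D_\star:=\sum_i\min\{1,\sigma_i/\tau\}\,a_iz_i^\top\qquad\text{in }L^1\text{ as }T\to\infty .$$

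Both proofs are in Appendix F.

## 7 Analysis and Discussion

Theorem 6.2 shows that the rank acts as a clipping level. At $r=d$, the mean update is Muon's polar factor. For $r\le\|G\|_*/\|G\|$ nothing is clipped and $D_\star=rG/\|G\|_*$. Below this effective rank, Dion performs normalized gradient descent on average.

The theorem also accounts for the factors in Theorem 5.3. For a flat spectrum, $\langle G,D_\star\rangle=(r/d)\|G\|_*$. If $r$ singular values equal $1$ and the others equal $\sqrt{r/d}$, then $\langle G,D_\star\rangle\le2\sqrt{r/d}\,\|G\|_{\mathrm{KF},r}$. The factors $d/r$ at $k=d$ and $\sqrt{d/r}$ at $k=r$ thus reflect actual losses in first-order decrease per step.

The inflation $\nu_t>1$ measured by Nakamori et al. at fixed momentum is consistent with Lemma 3.2. It comes from the motion of the factors, and it disappears under the tuning of Theorem 5.3.

## 8 Related Work

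**Spectral optimizers.** The usual analysis of Muon (Pethick et al., 2025) follows Cutkosky and Mehta (2020), and we reuse it in Theorem 6.1(b). Zhang and Lin (2026) show that Muon's rate is optimal among gradient-only methods when $\max\{m,n\}$ is large relative to the accuracy. That regime differs from ours, so we use their result only as a benchmark. Dion3 (Amsel et al., 2026) replaces the power step by row selection. Musec (Liu et al., 2026) clips singular values by design.

**Error feedback.** The virtual iterate in Theorem 6.1(a) is that of Stich et al. (2018) and Karimireddy et al. (2019), and Proposition 4.2 is a nonlinear analogue of it. Those works, like EF21-Muon (Gruntkowska et al., 2025), assume a contractive compressor, which a warm-started power step need not be. The map $\Phi$ is the gradient of the spectral hyperbolic entropy of Ghai et al. (2020). Lemma 4.1(b) is a local form of their strong convexity bound. The weights in Theorem 6.2 are those in the variational formula for the spectral $k$-support norm (McDonald et al., 2014).

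**Subspace tracking and noise.** Hardt and Price (2014) analyze noisy power iteration on a fixed matrix with a gap. Luo et al. (2026) bound the dynamic regret of Oja's rule under bounded subspace drift. The use of nondegenerate noise to avoid unstable points goes back to Pemantle (1990). Comparing two runs, as we do in Appendix D, is an idea of Jin et al. (2017).

## 9 Conclusion

Under nondegenerate noise, one warm-started power step per iteration suffices for Dion, Orth-Dion and PowerSGD to converge. No spectral gap, small tail or restart is needed.

**Limitations.** The threshold on $T$ is a polynomial of high degree that we have not optimized. We assume bounded stochastic gradients and tune $\beta$ to the horizon, so the main theorem does not cover exact gradients or fixed momentum. We do not know whether another tuning improves the power of $d/r$ or removes the logarithm.

# Appendix

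Auxiliary symbols are local to each proof.

## A Proofs for Section 3

**Proof of Lemma 3.1.** By (1), $\langle C_t^k,R_{t+1}^k\rangle=0$. Also $\langle C_t^k,R_t^k\rangle=0$. Hence
$$\langle C_t^k,C_{t+1}^k\rangle=\langle C_t^k,M_{t+1}\rangle=\|C_t^k\|_F^2+\langle C_t^k,M_{t+1}-M_t\rangle .$$
Expanding the square gives the identity. ∎

**Proof of Lemma 3.2.** By (1), for every $k$,
$$\|R_t^kP_t^k\|_F=\|(R_t^k-R_{t+1}^k)P_t^k\|_F\le e_{t+1}.\tag{2}$$
The $k$-th column of $W_t$ is $w_k=M_t^\top u_k=(R_t^{k-1})^\top u_k$. We also have
$$M_tv_k=C_t^{k-1}v_k+s_ku_k+R_t^kv_k,$$
and the last term has norm at most $e_{t+1}$ by (2).

*QR.* Here $P_t^{k-1}v_k=0$, so $C_t^{k-1}v_k=0$. Also $w_k-s_kv_k=P_t^{k-1}w_k$, which has norm at most $e_{t+1}$ by (2). Finally $\nu_t=1$.

*Column normalization.* Here $w_k=s_kv_k$ with $s_k>0$. By (1), $P_{t-1}^{k-1}w_k=0$. Hence $C_{t-1}^{k-1}v_k=0$ and $\|C_t^{k-1}v_k\|\le e_t$. This proves both residual bounds.

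Since $\nu_t^2\le r$, for the last claim we may assume $\sigma_d(M_t)>a$ and $\tilde e_t\le a/2$. One of $\|M_tv_l\|$ and $\|M_t^\top u_l\|$ is at least $\sigma_d(M_t)$, so $s_l\ge a/2$. For $l<k$ we have $s_l\langle v_l,v_k\rangle=u_l^\top C_t^{k-1}v_k$. The off-diagonal entries of $V_t^\top V_t$ are therefore at most $2\tilde e_t/a$ in absolute value, and Gershgorin's theorem applies. ∎

## B Proofs for Section 4

Write $\hat A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, so that $\langle\hat A,\hat H\rangle=2\langle A,H\rangle$. We use two standard facts about symmetric matrices (Bhatia, 1997).

- In an eigenbasis of $S$ with eigenvalues $x_i$, the derivative of $S\mapsto\varphi(S)$ multiplies entry $(i,j)$ by the divided difference $\varphi[x_i,x_j]$.
- The matrix absolute value satisfies $\||S|-|S'|\|_F\le\|S-S'\|_F$.

Fix $t$, and define $F(N)=\||\hat N|\hat D_t-\hat C_t\|_F+\|\hat N\hat D_t-\hat D_t\hat N\|_F$. We first show that
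$$F(N)\le8r\tilde e_t+3\sqrt2\,\nu_t\|N-M_t\|_F,\tag{3}$$
$$\operatorname{tr}\big(\Pi_t(M_tM_t^\top)^{1/2}\big)\ge\|C_t\|_*-3r\tilde e_t.\tag{4}$$

Fix $k$ and let $p_\pm=(u_k,\pm v_k)/\sqrt2$. Lemma 3.2 gives $\|\hat M_tp_\pm\mp s_kp_\pm\|\le\tilde e_t$. Since $||x|-s_k|\le|x\mp s_k|$, we also get $\||\hat M_t|p_\pm-s_kp_\pm\|\le\tilde e_t$. The dilation of $u_kv_k^\top$ is $E_k=p_+p_+^\top-p_-p_-^\top$. Hence
$$\||\hat M_t|E_k-s_kE_k\|_F\le2\tilde e_t,\qquad\|\hat M_tE_k-E_k\hat M_t\|_F\le4\tilde e_t .$$
Since $C_t=\sum_ku_kw_k^\top$, we have $\|\hat C_t-\sum_ks_kE_k\|_F\le\sqrt2\,r\tilde e_t$. Summing gives $F(M_t)\le8r\tilde e_t$, and the second fact above yields (3).

Next, $(u_k,0)=(p_++p_-)/\sqrt2$ gives $u_k^\top(M_tM_t^\top)^{1/2}u_k\ge s_k-\sqrt2\tilde e_t$. Together with $\|C_t\|_*\le\sum_k\|w_k\|\le\sum_k(s_k+\tilde e_t)$, this proves (4).

**Proof of Lemma 4.1.** The function $\varphi(x)=\operatorname{arcsinh}(x/\mu)$ is odd, so $\varphi(\hat N)$ is the dilation of $\Phi(N)$. Work in an eigenbasis of $\hat N$ with eigenvalues $x_i$. By the mean value theorem, $\lambda_{ij}:=1/\varphi[x_i,x_j]$ equals $\sqrt{z^2+\mu^2}$ for some $z$ between $x_i$ and $x_j$. Thus
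$$\langle H,J_NH'\rangle=\tfrac12\sum_{i,j}\hat H_{ij}\hat H'_{ij}/\lambda_{ij},$$
where
$$\mu\le\lambda_{ij}\le\mu+|x_i|+|x_j|,\qquad\big|\lambda_{ij}-|x_i|\big|\le\mu+|x_i-x_j|.$$
This gives self-adjointness, positivity and (a).

For (b), choose a partial isometry $O$ of rank $k$ with $\langle H,O\rangle=\|H\|_{\mathrm{KF},k}$. By Cauchy–Schwarz,
$$\langle H,O\rangle^2\le\|H\|_N^2\cdot\tfrac12\sum_{i,j}\lambda_{ij}\hat O_{ij}^2\le\|H\|_N^2\big(k\mu+\operatorname{tr}(|\hat N|\hat O^2)\big).$$
The matrix $\hat O^2$ is a projector of rank $2k$, so the trace is at most $2\|N\|_{\mathrm{KF},k}$.

For (c), Cauchy–Schwarz and the bounds on $\lambda_{ij}$ give
$$|\langle H,D_t-J_NC_t\rangle|\le\frac{\|H\|_N}{\sqrt{2\mu}}\Big(\sum_{i,j}\big(\lambda_{ij}(\hat D_t)_{ij}-(\hat C_t)_{ij}\big)^2\Big)^{1/2}\le\frac{\|H\|_N}{\sqrt{2\mu}}\big(F(N)+\sqrt{2r}\,\mu\big).$$
Now apply (3). ∎

**Proof of Proposition 4.2.** We have $N_{t+1}-N_t=\beta(G_{t+1}-C_t+\Xi_t)$, and therefore
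$$\|N_t^\theta-M_t\|_F\le\|\Xi_t\|_F+\beta(B+\|M_t\|_F).\tag{5}$$
Write $G=G_{t+1}$, and let $J$ be the derivative of $\Phi$ at $N_t^\theta$. Then
$$\langle G,D_t\rangle+\tfrac1\beta\langle G,\Phi(N_{t+1})-\Phi(N_t)\rangle=\int_0^1\Big(\|G\|_{N_t^\theta}^2+\langle G,J\Xi_t\rangle+\langle G,D_t-JC_t\rangle\Big)d\theta .$$
By Lemma 4.1(a), Lemma 4.1(c) and (5), the integrand is at least
$$\|G\|_{N_t^\theta}^2-\mu^{-1/2}\mathcal E_t\|G\|_{N_t^\theta}\ge\tfrac12\|G\|_{N_t^\theta}^2-\mathcal E_t^2/(2\mu).$$
Finally, (A) applied at $X_{t+1}$ gives $f(X_{t+1})\le f(X_t)-\eta\langle G,D_t\rangle+L\eta^2r/2$. ∎

## C Proof of Theorem 5.1

We use an elementary anti-concentration bound. If $|Y|\le K$ and $\operatorname{Var}Y\ge\rho^2$, then for every real $y$,
$$\mathbb P(|Y-y|>\rho/2)\ge\rho^2/(6K^2).\tag{6}$$
Indeed, we may assume $|y|\le K$, and then $\rho^2\le\mathbb E(Y-y)^2\le\rho^2/4+4K^2\,\mathbb P(|Y-y|>\rho/2)$.

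Since $\|M_t-\beta C_t\|_F^2\le\|M_t\|_F^2-\beta\|C_t\|_F^2$, we have, with $0/0=0$,
$$\|M_{t+1}\|_F\le\|M_t\|_F+\beta B-\frac{\beta\|C_t\|_F^2}{2\|M_t\|_F}.\tag{7}$$
In particular $\|M_t\|_F\le\beta Bt$.

Let $h=\lceil\log_2(2T)\rceil$ and $\delta=1/(6\kappa h)$. Call a time $t$ *successful* if $\|C_{t+j}\|\ge\delta\|M_t\|$ for some $0\le j\le h$.

**Step 1 (Each $1\le t\le2T$ succeeds with conditional probability at least $1/(6\kappa^2)$).** Let $(\tau,u,v)$ be a top singular triple of $M_t$. Suppose $t$ is not successful, so that $\tau>0$. Put
$$x_j=\max_{0\le i\le j}\|\Pi_{t+i}u\|,\qquad y_j=\max_{0\le i\le j}\|P_{t+i}v\|.$$
For $i\le j\le h$ we have $\|C_{t+i}^\top u\|\le\delta\tau x_j$ and $\|C_{t+i}v\|\le\delta\tau y_j$. Consider the identity
$$M_t=M_{t+j}-\beta\sum_{i=1}^j(g_{t+i}-C_{t+i-1}).$$
Apply it to $v$ and multiply by $\Pi_{t+j}$. Separately, apply its transpose to $u$ and multiply by $P_{t+j-1}$, using (1). With $a=h\beta B/\tau$, and since $(h+1)\delta\le\frac12$, this gives
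$$x_j\le a+y_j/2,\qquad y_{j-1}\le a+x_j/2\qquad(1\le j\le h).$$
Iterating backward from $y_h\le1$ gives $x_1\le2a+2^{1-2h}\le3a$, because $a\ge1/(2T)$.

Let $w$ be the first column of $V_t$. By (1),
$$|u^\top M_{t+1}w|=|u^\top C_{t+1}w|\le3a\delta\tau=\beta\rho/2 .$$
Given the first $t$ steps, $u^\top M_{t+1}w/\beta$ is a constant plus $u^\top g_{t+1}w$. By (C) and (6), the displayed inequality fails with probability at least $1/(6\kappa^2)$.

**Step 2 (Successes keep the buffer bounded).** Let $q=\lceil6\kappa^2\log(2T^5)\rceil$ and $H=qh+1$. Success at $t$ is determined by time $t+h$. By Step 1 and a union bound, with probability at least $1-T^{-4}$, every progression $t,t+h,\dots,t+(q-1)h$ in $[1,2T]$ contains a successful time. Work on this event.

Let $\Lambda_0=8dBH/\delta^2$, which is at most $\Lambda$ for a suitable $c$. Suppose $t_1\le2T$ is the first time with $\|M_{t_1}\|_F>\Lambda_0$. By (7), $t_1>H$, and $\Lambda_0/2\le\|M_t\|_F\le\Lambda_0$ on $[t_1-H,t_1-1]$. The progression starting at $t_1-H$ supplies a time $t$ in this interval with $\|C_t\|_F\ge\delta\Lambda_0/(2\sqrt d)$. Summing (7) over the interval gives
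$$\|M_{t_1}\|_F\le\Lambda_0+\beta BH-\beta\delta^2\Lambda_0/(8d)=\Lambda_0,$$
a contradiction. ∎

## D Proof of Theorem 5.2

Condition on the first $t$ steps. Put $s=\sigma_r(C_t)$ and $\tau=\|R_t\|$. We may assume $\tau>0$ and $q:=s/\tau\le1-\gamma$. Set
$$\lambda=\frac1{1-\gamma}\le2,\qquad\omega=\frac{\min\{\tau,B\}}{1400\kappa h^4},\qquad\delta=\frac\omega\tau,\qquad\Gamma=4h\beta B .$$
Note that $h\ge3$, $\lambda^{-h}\le1/(16\kappa T)$ and $\tau\le\beta BT$.

A *continuation* is a sequence $g_{t+1},\dots,g_{t+h}$ with Frobenius norms at most $B$. It determines the next $h$ steps. Call it *quiet* if $e_{t+1}+\dots+e_{t+h}\le\omega$. We show that one linear functional of the noise is almost constant over quiet continuations.

**Step 1 (Half-steps).** Put
$$A_{2i-1}=M_{t+i},\quad A_{2i}=M_{t+i}^\top,\qquad E_{2i-1}=\Pi_{t+i},\quad E_{2i}=P_{t+i}.$$
Let $S_j=A_jE_{j-1}$ and $Z_j=(I-E_j)A_j$. By (1), $E_jS_j=S_j$ and $Z_jE_{j-1}=0$. Explicitly,
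$$S_{2i-1}=C_{t+i-1}+(C_{t+i}-C_{t+i-1})P_{t+i-1},\qquad S_{2i}^\top=C_{t+i},$$
$$Z_{2i-1}=R_{t+i},\qquad Z_{2i}^\top=R_{t+i}+(R_{t+i+1}-R_{t+i})P_{t+i}.$$
On a quiet continuation, for $j\le h+1$, the matrices $S_j$ and $Z_j$ are therefore within $\omega$ of $C_t$ and $R_t$ when $j$ is odd. For even $j$ they are within $\omega$ of the transposes.

View $C_t$ as a map from the range of $P_t$ to the range of $\Pi_t$, and let $(s,u^-,v^-)$ be its smallest singular triple. Let $(\tau,u^+,v^+)$ be a top singular triple of $R_t$. Then $u^+\perp u^-$. Put $(x_j,z_j)=(u^-,u^+)$ for odd $j$ and $(x_j,z_j)=(v^-,v^+)$ for even $j$. On a quiet continuation,
$$\|S_jx_{j-1}-sx_j\|\le\omega,\quad\|Z_j^\top z_j-\tau z_{j-1}\|\le\omega,\quad\|Z_j\|\le\tau+\omega,\quad\|S_{j+1}-S_j^\top\|\le2\omega .\tag{8}$$

**Step 2 (An exact recursion comparing two runs).** Take two quiet continuations, and mark the second with primes. Line 1 of the algorithm gives
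$$\|A_j-A_j'\|\le h\beta(2B+2\omega)\le\Gamma\qquad(j\le h).$$
Define $y_{h+1}=z_{h+1}$ and $y_{j-1}=Z_j'^\top y_j/\tau$. By (8), $\|y_{j-1}-z_{j-1}\|\le(1+\delta)\|y_j-z_j\|+\delta$. Hence $\|y_j-z_j\|\le3h\delta$ and $\|y_j\|\le2$.

For $j\le h$ we have $E_j'y_j=0$, so $A_j'^\top y_j=\tau y_{j-1}$ for $1\le j\le h$. Put $\theta_j=E_jy_j$. Then $\theta_0=0$, because $E_0=E_0'$. Moreover,
$$S_j^\top\theta_j=\tau\theta_{j-1}+\phi_j,\qquad\phi_j:=E_{j-1}(A_j-A_j')^\top y_j,\qquad\|\phi_j\|\le2\Gamma\qquad(1\le j\le h).\tag{9}$$

**Step 3 (Growth bound).** Let $a_j=\|\theta_j\|\le2$ and $n_0=2\Gamma/\tau$. Then $n_0\ge8h/T\ge2\lambda^{-h}$.

Pair (9) at index $j+1$ with $\theta_j$. By (8) and (9), $\|S_{j+1}\theta_j\|\le\tau a_{j-1}+2\Gamma+2\omega a_j$. This gives
$$a_j^2\le a_{j+1}(a_{j-1}+2\delta a_j+n_0)+n_0a_j\qquad(1\le j<h).$$
Let $K=\max_{1\le j\le h}a_j/(j\lambda^j)$, attained at $j$. If $j=h$, then $K\le n_0$. Otherwise $a_{j+1}a_{j-1}\le(1-j^{-2})a_j^2$ and $a_{j+1}\le4a_j$, so
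$$j^{-2}a_j^2\le8\delta a_j^2+5n_0a_j .$$
Since $8\delta\le1/(2h^2)$, we get $a_j\le10j^2n_0$. In both cases $K\le10hn_0$. Therefore $a_j\le10h^2n_0\lambda^j$ for every $j\le h$.

**Step 4 (The unstable mode).** Let $\zeta_j=\langle x_j,\theta_j\rangle$. Pairing (9) with $x_{j-1}$ gives
$$|s\zeta_j-\tau\zeta_{j-1}-\langle x_{j-1},\phi_j\rangle|\le\omega a_j .$$
Multiply by $q^{j-1}$, with $0^0=1$, and sum over $j$. The terms in $\zeta$ telescope to $\tau q^h\zeta_h$. Since $q\lambda\le1$, Step 3 yields
$$\Big|\sum_{j=1}^hq^{j-1}y_j^\top(A_j-A_j')E_{j-1}x_{j-1}\Big|\le2\tau\lambda^{-h}+40h^3\delta\Gamma .$$

We have $E_0x_0=x_0$. For $j\ge2$, (8) and $E_{j-1}S_{j-1}=S_{j-1}$ give $q\|(I-E_{j-1})x_{j-1}\|\le\delta$. Deleting $E_{j-1}$ and then replacing $y_j$ by $z_j$ therefore changes the sum by at most $h(2+3h)\delta\Gamma\le2h^3\delta\Gamma$. Thus
$$\Big|\sum_{j=1}^hq^{j-1}z_j^\top(A_j-A_j')x_{j-1}\Big|\le2\tau\lambda^{-h}+42h^3\delta\Gamma\le\beta\rho/4 .\tag{10}$$

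**Step 5 (Noise).** Let $\Sigma_j=\sum_{l=1}^{\lceil j/2\rceil}\xi_{t+l}$ for odd $j$, and let $\Sigma_j$ be the transpose of this sum for even $j$. Put
$$Y=\sum_{j=1}^hq^{j-1}z_j^\top\Sigma_jx_{j-1}.$$
Up to transposition, $(A_j-A_j')/\beta-(\Sigma_j-\Sigma_j')$ is a sum of at most $h$ terms $G_{t+l}-G'_{t+l}-C_{t+l-1}+C'_{t+l-1}$. Each has norm at most $2hL\eta\sqrt r+2\omega$. By (10), any two quiet continuations satisfy
$$|Y-Y'|\le\rho/4+2h^3L\eta\sqrt r+2h^2\omega\le\rho/2 .$$

On the other hand, $Y=\sum_l\langle H_l,\xi_{t+l}\rangle$ for matrices $H_l$ fixed by the first $t$ steps. Here $H_1=c_1u^+(v^-)^\top+c_2u^-(v^+)^\top$ with $c_1\ge1$. It has rank at most two, and $\|H_1\|_F\ge1$ because $u^+\perp u^-$. Orthogonality of martingale increments and (C) give $\operatorname{Var}Y\ge\rho^2$. Also $|Y|\le2Bh^2$.

By (6), the actual continuation fails to be quiet with probability at least $1/(24\kappa^2h^4)$. Hence $\mathbb E_t\sum_{l=1}^he_{t+l}\ge\omega/(24\kappa^2h^4)$, which is the claim. ∎

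## E Proof of Theorem 5.3

Take $\mu=\epsilon/r$. The parameters satisfy
$$\frac\Delta{\eta T}=r\mu=\frac{\beta\sigma^2}\mu=\epsilon,\qquad\frac{L\eta}\beta=\frac\epsilon{\log(ed)}.$$
As functions of $T$, the quantities $\epsilon,\beta,\eta$ have orders $T^{-1/4},T^{-1/2},T^{-3/4}$. Put
$$\mathsf g=\overline{\|G_{t+1}\|_*},\qquad\mathsf e^2=\frac1T\sum_{1\le t\le T+\sqrt T}\mathbb Ee_t^2 .$$

**Step 1 (Motion and tracking).** By Theorem 5.1 and the bound $\|M_t\|_F\le Bt$, the first three moments of $\max_{t\le2T}\|M_t\|_F$ are $\tilde O(1)$. Also $\mathbb E\|M_t\|_F^2\le\Lambda\,\mathbb E\|M_t\|_F+4B^2T^{-2}$ for $t\le2T$, and likewise for $C_t$.

Sum Lemma 3.1 over $t$ and $k$, using $|\langle C_t^k,M_{t+1}-M_t\rangle|\le\beta\|M_t\|_F(B+\|M_t\|_F)$. This gives
$$\mathsf e^2=\tilde O\big(T^{-1/2}\,\overline{\|M_t\|_*}+T^{-1}\big)=\tilde O(T^{-1/2}).\tag{11}$$
On the event of Theorem 5.1, $b_t\le(\Lambda/B)\min\{b_t,B\}$. So whenever Theorem 5.2 applies with $h\le\sqrt T$,
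$$\overline{b_t}=\tilde O(\gamma^{-9}\mathsf e+T^{-3}).\tag{12}$$
In the rest of this proof $\gamma=\frac12$, and these conditions hold for large $T$.

**Step 2 (The gradient controls the buffer).** Let $F_a(x)=\sqrt{x^2+a^2}$ and $\psi_a(M)=\sum_{i\le d}F_a(\sigma_i(M))$. Up to an additive constant, $\psi_a(M)=\frac12\operatorname{tr}F_a(\hat M)$. Its gradient is $(MM^\top+a^2I)^{-1/2}M$, which has operator norm at most $1$. In an eigenbasis of $\hat M$,
$$\nabla^2\psi_a(M)[H,H]=\tfrac12\sum_{i,j}F_a'[x_i,x_j]\hat H_{ij}^2,\qquad0\le F_a'[x_i,x_j]\le1/a .\tag{13}$$
By (4) and the inequality $x^2/F_\mu(x)\ge x-\mu$ for $x\ge0$,
$$\langle\nabla\psi_\mu(M_t),C_t\rangle\ge\|C_t\|_*-3r\tilde e_t-r\mu .$$
Hence
$$\mathbb E_t\psi_\mu(M_{t+1})\le\psi_\mu(M_t)+\beta\big(\|G_{t+1}\|_*-\|C_t\|_*+3r\tilde e_t+r\mu\big)+\frac{\beta^2}{2\mu}\big(\sigma^2+\|G_{t+1}-C_t\|_F^2\big).$$

Sum over $t$ and divide by $\beta T$, using $\psi_\mu(M_1)-\psi_\mu(M_{T+1})\le\sqrt d\beta B$. The term with $\|G_{t+1}-C_t\|_F^2$ contributes $\tilde O(T^{-1/4})(\mathsf g+\overline{\|C_t\|_*}+T^{-2})$, which is absorbed for large $T$. We obtain
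$$\overline{\|C_t\|_*}\le2\mathsf g+3\epsilon+\tilde O(\mathsf e).$$

For $k\ge r$,
$$\|M_t\|_{\mathrm{KF},k}\le\|C_t\|_*+k\|R_t\|\le3(k/r)\|C_t\|_*+kb_t .$$
Put $n_k=\overline{\sup_\theta\|N_t^\theta\|_{\mathrm{KF},k}}$. By (5), (12) and $\mathbb E\|\Xi_t\|_F^2\le\beta\sigma^2$,
$$\overline{\|M_t\|_{\mathrm{KF},k}}+n_k+k\mu\le c\,\frac kr(\mathsf g+\epsilon)+\tilde O(\mathsf e).\tag{14}$$
Lemma 4.1(b) and Cauchy–Schwarz then give
$$\Big(\overline{\|G_{t+1}\|_{\mathrm{KF},k}}\Big)^2\le\overline{Q_t}\,\Big(c\,\frac kr(\mathsf g+\epsilon)+\tilde O(\mathsf e)\Big).\tag{15}$$

**Step 3 (Telescoping).** For $t\le T+1$ we have $\|N_t\|\le B(T+3)$. Hence $\|\Phi(N_t)\|\le\log(1+2\|N_t\|/\mu)=\tilde O(1)$ deterministically. Summation by parts and (A) give
$$\sum_{t=1}^T\langle G_{t+1},\Phi(N_{t+1})-\Phi(N_t)\rangle\le\tilde O(1)+L\eta\sum_{t=1}^T\nu_t\|\Phi(N_t)\|.$$
Summing Proposition 4.2 therefore yields
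$$\overline{Q_t}\le5\epsilon+\frac{2\epsilon}{\log(ed)}\,\overline{\nu_t\|\Phi(N_t)\|}+\frac{48}\mu\,\overline{\nu_t^2\|\Xi_t\|_F^2}+\tilde O\big(T^{1/4}\mathsf e^2+T^{-1/2}\big).\tag{16}$$

**Step 4 (A first estimate).** With $\nu_t\le\sqrt r$ and (11), inequality (16) gives $\overline{Q_t}=\tilde O(T^{-1/4})$. Then (15) at $k=d$ reads $\mathsf g^2\le\tilde O(T^{-1/4})(\mathsf g+T^{-1/4})$. Solving this and applying (14) and (11) gives
$$\mathsf g=\tilde O(T^{-1/4}),\qquad\overline{\|M_t\|_*}=\tilde O(T^{-1/4}),\qquad\mathsf e=\tilde O(T^{-3/8}).\tag{17}$$
So for large $T$, every $\tilde O$ term in (14)–(16) is at most $\epsilon$.

**Step 5 (Column normalization).** Let $a=T^{-5/16}$, and let $u,v$ be singular vectors for $\sigma_d(M_t)$. If $\sigma_d(M_t)\le a$, keep only the two diagonal terms of (13) that belong to $(u,\pm v)/\sqrt2$. This gives
$$\nabla^2\psi_a(M_t)[H,H]\ge(u^\top Hv)^2/(3a).$$
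The third derivative of $\psi_a$ in direction $H$ is $\sum_{i,j,l}F_a'[x_i,x_j,x_l]\hat H_{ij}\hat H_{jl}\hat H_{li}$. Since $|F_a'''|\le c/a^2$, it is at most $c\|H\|_F^3/a^2$ in absolute value. Taylor's formula and (C) now give
$$\mathbb E_t\psi_a(M_{t+1})\ge\psi_a(M_t)-\beta(\|G_{t+1}\|_*+\|C_t\|_*)+\frac{\beta^2\rho^2}{6a}\mathbf 1\{\sigma_d(M_t)\le a\}-\frac{c\beta^3(B+\|M_t\|_F)^3}{a^2}.$$
Sum over $t$, using $\psi_a(M_{T+1})-\psi_a(M_1)\le\|M_{T+1}\|_*$ and (17). We get
$$\overline{\mathbf 1\{\sigma_d(M_t)\le a\}}=\tilde O\big(aT^{1/4}+T^{-1/2}/a\big)=\tilde O(T^{-1/16}).$$
By Lemma 3.2 and (17), $\overline{\nu_t^2}\le1+\tilde O(T^{-1/16})$. Since $\nu_t\ge1$, it follows that $\overline{\mathbf 1\{\nu_t>2\}}=\tilde O(T^{-1/16})$.

**Step 6 (Assembly).** Burkholder's inequality states that martingale differences $Y_s$ in a Hilbert space satisfy $\mathbb E\|\sum_sY_s\|^4\le c\,\mathbb E(\sum_s\|Y_s\|^2)^2$. Thus $\mathbb E\|\Xi_t\|_F^4\le c\beta^2B^4$. Split according to whether $\nu_t\le2$, and apply Cauchy–Schwarz and Jensen's inequality. For large $T$,
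$$\overline{\nu_t^2\|\Xi_t\|_F^2}\le5\beta\sigma^2,\qquad\overline{\nu_t\|\Phi(N_t)\|}\le1+2\log(1+2n_d/\mu).$$

Put $x=r\mathsf g/(d\epsilon)$. By (14), $n_d/\mu\le cd^2(1+x)$. So (16) gives $\overline{Q_t}\le c\epsilon(1+\log(1+x))$, and (15) at $k=d$ becomes
$$x^2\le c(1+x)\big(1+\log(1+x)\big).$$
Hence $x\le c$ and $\overline{Q_t}\le c\epsilon$. Substituting into (15) gives $\overline{\|G_{t+1}\|_{\mathrm{KF},k}}\le c\sqrt{kd}\,\epsilon/r$. Shifting the time index costs at most $\sqrt dB/T$.

Every largeness condition we used has the form $\tilde O(T^{-p})\le1$ for a fixed $p>0$. The threshold on $T$ is therefore polynomial. ∎

## F Proofs for Section 6

**Proof of Theorem 6.1.** With $\beta=1$ we have $C_t=g_t+R_{t-1}-R_t$, where $R_0=0$. Theorem 5.1 gives $\mathbb E\max_{t\le T}\|R_t\|_F^2=\tilde O(1)$.

(a) The sequence $Y_t=X_t-\eta R_{t-1}$ satisfies $Y_{t+1}=Y_t-\eta g_t$. Hence
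$$\mathbb E_{t-1}f(Y_{t+1})\le f(Y_t)-\eta\|G_t\|_F^2+L_F\eta^2\big(\|R_{t-1}\|_F+\tfrac B2\big)\|G_t\|_F+\tfrac12L_F\eta^2\sigma^2 .$$
Summing shows that $y=\overline{\|G_t\|_F^2}$ satisfies $y\le\sigma\sqrt{2L_F\Delta/T}+\tilde O(T^{-1/2})\sqrt y$. This implies the claim.

(b) Let $Z_t^0$ be the momentum formed from $g_t$ instead of $C_t$. Summation by parts gives $\|Z_t-Z_t^0\|_F\le2\alpha\max_{s\le t}\|R_s\|_F$. Separating initialization, drift and noise gives
$$\mathbb E\|Z_t^0-G_t\|_*\le(1-\alpha)^t\sqrt dB+L\eta/\alpha+\sqrt{d\alpha}\,\sigma .$$
By (A),
$$f(X_{t+1})\le f(X_t)-\eta\|G_t\|_*+2\eta\|Z_t-G_t\|_*+L\eta^2/2 .$$
Sum over $t$ and use $\Delta/(\eta T)=L\eta/\alpha=\sqrt{d\alpha}\,\sigma=\epsilon_0$. ∎

**Proof of Theorem 6.2.** The proofs of Theorem 5.2, (11) and (12) do not use a lower bound on $f$, so they apply with $L=0$. Constants in this proof may depend on $G$.

**Step 1 (Captured energy).** Let $\delta_t=\sum_{i\le r}\sigma_i(M_t)^2-\|C_t\|_F^2$. By (2), $M_t$ is within $e_{t+1}$ of $C_t+R_t(I-P_t)$. The two summands have orthogonal column spaces and orthogonal row spaces. So $\sigma_i(M_t)\le\max\{\sigma_i(C_t),\|R_t\|\}+e_{t+1}$, and hence
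$$\delta_t\le2r\|M_t\|\big(\gamma\|R_t\|+b_t+e_{t+1}\big).$$
Take $\gamma=T^{-1/40}$. Theorem 5.1, (11) and (12) give $\overline{\delta_t}=\tilde O(T^{-1/40})$.

**Step 2 (The buffer converges).** Put
$$M_\star=\sum_i\max\{\sigma_i,\tau\}\,a_iz_i^\top,\qquad\Pi_\star=\sum_i\min\{1,\sigma_i/\tau\}\,a_ia_i^\top .$$
Then $G=\Pi_\star M_\star$, $0\prec\Pi_\star\preceq I$ and $\operatorname{tr}\Pi_\star=r$. The matrix $\Pi_\star$ gives weight one to every singular value of $M_\star$ above $\tau$, and the others equal $\tau$. It therefore maximizes $\operatorname{tr}(\Pi M_\star M_\star^\top)$ over all $0\preceq\Pi\preceq I$ of trace $r$.

With $Y_t=M_t-M_\star$, expanding the squares gives
$$2\langle Y_t,C_t-G\rangle=\|\Pi_tY_t\|_F^2+\|\Pi_\star^{1/2}Y_t\|_F^2+\operatorname{tr}\big((\Pi_t-\Pi_\star)(M_tM_t^\top-M_\star M_\star^\top)\big).$$
By the maximality of $\Pi_\star$ and Ky Fan's maximum principle, the trace is at least $-\delta_t$. Also
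$$\mathbb E\|Y_{t+1}\|_F^2=\mathbb E\|Y_t\|_F^2-2\beta\,\mathbb E\langle Y_t,C_t-G\rangle+\tilde O(\beta^2).$$
Summing gives $\overline{\|\Pi_\star^{1/2}Y_t\|_F^2}\le\overline{\delta_t}+\tilde O(T^{-1/2})$. Hence $\overline{\|Y_t\|_F^2}\to0$.

**Step 3 (Averaging).** Let $H=(M_\star M_\star^\top)^{1/2}$, which is invertible. The matrix $HD_t-C_t$ is a block of $|\hat M_\star|\hat D_t-\hat C_t$. So (3) with $N=M_\star$ gives $\overline{\|HD_t-C_t\|_F}\to0$. By line 1 of the algorithm,
$$\frac1T\sum_{t=1}^TC_t=\frac1T\sum_{t=1}^Tg_{t+1}-\frac{M_{T+1}-M_1}{\beta T}\longrightarrow G\quad\text{in }L^1 .$$
The average of the $D_t$ therefore tends to $H^{-1}G=D_\star$. ∎
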